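\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newcommand{\eps}{\epsilon}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\tX}{\tilde X}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\fin}{\hfill$\square$\medskip}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The shapes of individual waves determine the spectrum of a Gaussian sea}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The crests of a stationary Gaussian process are considered as functional data,
each one rescaled to unit duration and unit height. It is proved that the
distribution of a single rescaled crest determines the whole spectrum, up to the
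units of time and height, for every ergodic process with a finite crossing rate.
Consistent two-sample tests and spectral estimators based on shapes alone are
deduced. For transformed Gaussian seas of finite smoothness, the shapes are shown
to determine both the spectrum and the nonlinear transformation.
\end{abstract}

\section{Introduction}\label{intro}

A record of the sea surface elevation is commonly described in two ways. It can
be regarded as a path of a stationary Gaussian process and summarized by its
spectrum, or it can be cut at the crossings of the mean level and regarded as a
sample of individual waves. Once registered to a common interval, these waves can
be studied with the methods of functional data analysis, as in \citet{goros}.

\citet{boq} compare such samples by means of quadratic forms of the empirical
process. For buoy data they find differences that persist after registration and
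division by the standard deviation of the record. They suggest that the cause is
the form of the spectral density rather than its position on the frequency axis,
and they leave open how spectra and wave shapes are related. The answer decides
what a two-sample test on wave shapes is testing. If two essentially different
spectra could produce the same distribution of shapes, no comparison of these
distributions would tell the seas apart.

The direct problem, from the spectrum to the waves, has been studied since
\citet{rice}. \citet{forr} examines the effect of the form of the spectrum on wave
heights, \citet{arl} derive Palm distributions of wave characteristics, and
\citet{lind19} surveys exact and numerical methods. \citet{bcc} study the average
shape of an excursion for several classes of processes. In the inverse direction,
the arcsine law recovers the correlation function from the complete set of
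crossing times \citep{vvm}, while \citet{fournier} and \citet{adc} recover the
deformation or anisotropy of a random field from its excursion sets.

The result closest to our problem is the description of high waves due to
\citet{lind70}, which underlies the quasi-determinism theory of \citet{bocc}. If
$r$ is the covariance function, the process near a maximum of large height $h$ at
the origin is approximately $h\,r(t)/r(0)$. Very high crests therefore display the
central lobe of $r$. To use this fact one must know which crests are high, and it
gives $r$ only as far as its first zero. We know of no earlier result that
identifies a general spectrum from the distribution of registered waves.

In this work the problem is solved under the weakest natural hypotheses. We discard
the duration and the height of every crest, as well as the order of the crests.
Theorem \ref{main} states that two ergodic Gaussian seas with finite crossing
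rates have the same distribution of crest shapes if and only if their covariances
satisfy
\begin{equation}\label{similar}
\tilde r(t)=\alpha\, r(\beta t),\quad t\in\R,\qquad\text{for some }\alpha,\beta>0 .
\end{equation}
No spectral density, mixing condition or further smoothness is assumed.

The distribution of shapes comes from a continuous mixture of Gaussian laws,
indexed by the unknown duration, which is seen only on the cone of positive
functions and only up to a scalar. Continuous Gaussian mixtures may fail to be
identifiable even when completely observed \citep{teicher,lbrh}. Moreover, for
Mat\'ern spectra a change of duration can be offset by a change of height, up to
equivalence of Gaussian measures \citep{zhang}, so the components of the mixture
cannot be separated path by path.

Three applications are given. The first is a consistent two-sample test, together
with a consistent estimator of the spectrum, using only shapes. The second shows
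that, if heights are kept, registration does not destroy the duration of a crest.
The third concerns the transformed Gaussian model of \citet{rjl} for the asymmetry
of real waves: a change in the nonlinearity can never be compensated by a change
in the spectrum.

Section \ref{sec2} defines the distribution of shapes. Section \ref{sec3} proves
the identification theorem, and Section \ref{sec4} contains the applications.

\section{The distribution of wave shapes in a Gaussian sea}\label{sec2}

By a \emph{Gaussian sea} we mean a centered stationary Gaussian process $X(t)$,
$t\in\R$, with covariance $r(t)=\int e^{it\omega}\mu(\mathrm{d}\omega)$, where the
symmetric measure $\mu\ne0$ has no atoms and $\lambda_2<\infty$. Here
$\lambda_j=\int\omega^j\mu(\mathrm{d}\omega)$. The first condition is equivalent to
ergodicity \citep{maruyama}, and the second to finiteness of the crossing rate. We
use a version with paths locally in the Sobolev space $H^1$. Almost surely its
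zeros are isolated and are changes of sign, and the upcrossings have intensity
\[
\rho=\frac1{2\pi}\sqrt{\lambda_2/\lambda_0},
\]
by Rice's formula \citep[Ch.~7]{llr}. Objects associated with a second sea $\tX$
carry a tilde. Two spectra are called \emph{similar} if (\ref{similar}) holds.

Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and let $\HH=H^1[0,1]$ with
$\|w\|_\HH^2=w(0)^2+\|w'\|^2$. The registration of a function $f$ on
$I=[t_1,t_2]$ is
\[
f_I(u)=f\big(t_1+(t_2-t_1)u\big),\qquad 0\le u\le1 .
\]
A \emph{crest interval} $J$ is the closure of a component of $\{X>0\}$. We call
$X_J$ the \emph{registered crest} and $S_J=X_J/\max X_J$ its \emph{shape}. The
\emph{distribution of shapes} is the probability measure $\Pi$ on $\HH$ given by
\begin{equation}\label{palm}
\Pi(f)=\frac{\esp\,\Sigma_1(f)}{\rho},\qquad
\Sigma_A(f)=\sum_{J:\ \min J\in[0,A)}f(S_J).
\end{equation}
For bounded Borel $f$, the ergodic theorem gives $\Sigma_A(f)/A\to\rho\,\Pi(f)$
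almost surely and in $L^1$. Thus $\Pi$ is the limit of the empirical distribution
of the shapes in a long record. Clearly, similar spectra give the same $\Pi$.

A wave between two consecutive downcrossings consists of a trough and a crest. The
shape of the crest can be read from the wave after any registration that is affine
on the crest, and after division by any positive number. Hence whatever is
determined by $\Pi$ is also determined by the distribution of the normalized waves
of \citet{boq}.

The idea of the proof is as follows. Random pieces of a crest are distributed as
pieces of the stationary process, restricted to be positive. Their vertical scale
can be fixed from their fine structure in a way that keeps them Gaussian. A strong
penalty on the derivative then makes the restriction to positive functions
negligible in a precise analytic sense, and leaves a one-dimensional scale mixture
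whose parameter is a strictly monotone function of the length of the piece.

\section{An identification theorem for the distribution of shapes}\label{sec3}

We begin with a form of the Palm inversion formula. It extends to shapes the
classical relation between crossing intervals and persistence probabilities; see,
for instance, \citet[Lemma 2.7]{fm}.

\begin{prop}\label{zoom}
Let $F:\HH\to[0,\infty]$ be Borel, with $F(\alpha w)=F(w)$ for all $\alpha>0$. Then
\begin{equation}\label{ezoom}
\rho\int\!\iint_{0<u<v<1}F(w_{[u,v]})\frac{\mathrm{d}u\dd v}{(v-u)^2}\,\Pi(\mathrm{d}w)
=\int_0^\infty\esp\big[F(X_{[0,L]});\,X_{[0,L]}>0\big]\frac{\mathrm{d}L}{L^2}.
\end{equation}
\end{prop}
\emph{Proof:} The measure $\mathrm{d}u\dd v/(v-u)^2$ is invariant under affine
changes of time. So the left side equals
\[
\esp\sum_{J:\ \min J\in[0,1)}\ \iint_{t_1<t_2,\ t_1,t_2\in J}
F(X_{[t_1,t_2]})\frac{\mathrm{d}t_1\dd t_2}{(t_2-t_1)^2}.
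\]
Split the integral according to $t_1\in[n,n+1)$, translate time by $-n$ and sum
over $n\in\mathbb Z$. By stationarity, this replaces the condition
$\min J\in[0,1)$ by $t_1\in[0,1)$. Putting $L=t_2-t_1$ gives the right side. \fin

Dividing a Gaussian path by its maximum destroys normality. The next proposition
provides a normalization that does not. It plays the part of the quadratic
variation of \citet{baxter}, without any regularity of the spectral tail.

\begin{prop}\label{gauge}
Let $X$ and $\tX$ be Gaussian seas with $\Pi=\tilde\Pi$. There are a Borel function
$p:\HH\to[0,\infty]$, with $p(\alpha w)=\alpha p(w)$ for $\alpha>0$, and strictly
increasing functions $\kappa,\tilde\kappa:(0,\infty)\to(0,\infty)$, both
$O(L^{1/2})$ as $L\to0$, such that for each interval $I$
\begin{equation}\label{egauge}
p(X_I)=\kappa(|I|)\quad\text{and}\quad p(\tX_I)=\tilde\kappa(|I|)\qquad\text{a.s.}
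\end{equation}
\end{prop}
\emph{Proof: Case 1. One of the seas has an infinite spectral moment.} Say that
$\lambda_{2k}<\infty=\lambda_{2k+2}$, with $k\ge1$. The paths of $X$ are then
locally in $H^k$. For $f\in H^k[0,1]$ define the seminorm
\[
\Omega_h(f)=\sup_{0<\delta\le h}
\big\|f^{(k)}(\cdot+\delta)-f^{(k)}\big\|_{L^2[0,1-\delta]},
\]
and put $\Omega_h=\infty$ on the rest of $\HH$. By Fatou's lemma,
\[
h^{-2}\,\esp\,\Omega_h(X_{[0,1]})^2\ge(1-h)\int\omega^{2k}\,
\frac{|e^{ih\omega}-1|^2}{h^2}\,\mu(\mathrm{d}\omega)\to\infty\qquad(h\to0).
\]
The $L^1$ and $L^2$ norms of a seminorm of a Gaussian vector are comparable, with a
universal constant \citep[Cor.~3.2]{lt}. Therefore
$m_j=\esp\,\Omega_{1/j}(X_{[0,1]})$ satisfies $jm_j\to\infty$, and the variables
$\Omega_{1/j}(X_{[0,1]})/m_j$ are bounded in $L^2$. By weak compactness and Mazur's
lemma, there are finite convex combinations $p_n$ of the seminorms
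$\Omega_{1/j}/m_j$, $j\ge n$, such that $p_n(X_{[0,1]})$ converges in $L^2$ and
almost surely. Let $p=\limsup p_n$, so that $\esp\,p(X_{[0,1]})=1$.

For smooth $g$ we have $\Omega_h(g)=O(h)$, and so $p(f+g)=p(f)$ for every $f$. A
Gaussian sea is a sum of independent processes with smooth paths, corresponding to
the bands $j\le|\omega|<j+1$. By Kolmogorov's zero-one law and stationarity,
(\ref{egauge}) holds with constants $\kappa(L),\tilde\kappa(L)\in[0,\infty]$, and
$\kappa(1)=1$.

By a change of variables, $|I|^{1/2-k}\Omega_h(f_I)$ is the $L^2$ modulus of
continuity of $f^{(k)}$ on $I$, at step $h|I|$. This increases with $I$, and hence
\begin{equation}\label{mono}
p(f_I)\le\big(|I|/|I'|\big)^{1/2}\,p(f_{I'}),\qquad I\subset I'.
\end{equation}
Any two points of $[0,2L]$ at distance at most $L/2$ lie in one of the intervals
$I_i=[iL/2,iL/2+L]$, $i=0,1,2$, and doubling the step at most doubles a modulus of
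continuity. Thus $p(f_{[0,2L]})\le C_k\sum_i p(f_{I_i})$. These two inequalities
show that each of $\kappa,\tilde\kappa$ is identically zero, or identically
infinite, or has all the properties in the statement. For $\kappa$ the last
alternative holds.

Applying (\ref{mono}) to intervals with rational endpoints, we find that almost
surely
\begin{equation}\label{sandwich}
\kappa(|I|-)\le p(X_I)\le\kappa(|I|+)\qquad\text{for all intervals }I,
\end{equation}
and likewise for $\tX$. In particular $\Pi(0<p<\infty)=1$. Since $\tilde\Pi=\Pi$,
the first two alternatives are excluded for $\tilde\kappa$.

\emph{Case 2. All spectral moments of both seas are finite.} The paths are now
smooth. For smooth $w$ put
\[
\Lambda(w)=\limsup_{k\to\infty}\big(w^{(k)}(0)^2/\lambda_{2k}\big)^{1/(2k)},
\]
which is unchanged when $w$ is multiplied by a positive number. Any sequence of
standard normal variables satisfies $|N_k|^{1/k}\to1$ a.s., by the Borel--Cantelli
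lemma. Hence $\Lambda(X_I)=|I|$ and $\Lambda(\tX_I)=\beta|I|$ a.s., where
$\beta=\limsup(\tilde\lambda_{2k}/\lambda_{2k})^{1/(2k)}$. Take for $F$ in
(\ref{ezoom}) the indicator of $\Lambda\in\{0,\infty\}$. The right side vanishes for
$X$, hence for $\tX$, and so $0<\beta<\infty$.

Let $X^*=\tX(\cdot/\beta)$. Choose inductively finite linear combinations $\eta_j$
of derivatives at $0$, such that the $\eta_j(X)$ are independent standard normal
and the $\eta_j(X^*)$ are independent. This is possible because each step imposes
finitely many linear conditions, and every nonzero combination has positive
variance under $X$. Put
\[
p_0(x)=\limsup_{n\to\infty}\Big(\frac1n\sum_{j\le n}\eta_j(x)^2\Big)^{1/2},
\qquad p(w)=\Lambda(w)\,p_0\big(w(\cdot/\Lambda(w))\big),
\]
with $p(w)=0$ unless $w$ is smooth and $0<\Lambda(w)<\infty$. Then $p_0(X)=1$, and
$p_0(X^*)$ is a constant $\gamma$ by the zero-one law. So (\ref{egauge}) holds with
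$\kappa(L)=L$ and $\tilde\kappa(L)=\beta\gamma L$. Finally, (\ref{ezoom}) applied to
the indicator of $p\in\{0,\infty\}$ gives $0<\gamma<\infty$. \fin

Assume from now on that $\Pi=\tilde\Pi$, and change the unit of time of $\tX$ so
that $\tilde\rho=\rho$. With $p$ and $\kappa$ from Proposition \ref{gauge}, define
the centered Gaussian elements of $\HH$ and the mixture
\[
w_L=\frac{X_{[0,L]}}{\kappa(L)},\qquad
M(B)=\int_0^\infty\pr(w_L\in B)\frac{\mathrm{d}L}{L^2}.
\]
Let $\CC$ be the set of functions in $\HH$ without zeros. Proposition \ref{zoom},
applied to the indicator of $\{0<p(w)<\infty,\ w/p(w)\in B\}$, shows that $M$ and
$\tilde M$ agree on the positive functions. Both measures are symmetric, so
\begin{equation}\label{cone}
M=\tilde M\ \text{ on }\CC,\qquad\text{while}\qquad
|w(0)|\le\|w'\|\ \text{ for }w\notin\CC .
\end{equation}

We now introduce the penalty. Fix $K>0$ and, for $s\ge0$, let
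\[
Q_s(w)=K\|w'\|^2+sD(w)^2,\qquad D(w)=w(0)-2w(1/2)+w(1).
\]
The term in $D$ is auxiliary, and serves to deal with the infinite mass of $M$. Let
$Z_s(L)=\esp\,e^{-Q_s(w_L)/2}$, and let $\Gamma_{s,L}$ be the probability measure
with density $e^{-Q_s/2}/Z_s(L)$ with respect to the law of $w_L$.

Let $R$ be the reproducing kernel Hilbert space of $r$. It consists of the real
functions $g(t)=\int e^{it\omega}\varphi(\omega)\mu(\mathrm{d}\omega)$, with
$\|g\|_R=\|\varphi\|_{L^2(\mu)}$. Expanding $X$ in an orthonormal basis of $R$ that
diagonalizes $g\mapsto Q_s(g_{[0,L]})$, one sees that $\Gamma_{s,L}$ is the centered
Gaussian law, carried to $[0,1]$ by $g\mapsto g_{[0,L]}$, whose squared
Cameron--Martin norm is
\[
\EE(g)=\kappa(L)^2\|g\|_R^2+Q_s(g_{[0,L]}).
\]
In particular, under $\Gamma_{s,L}$ the variable $w(0)$ is $N(0,1/c)$, where
\begin{equation}\label{cdef}
c=c_s(L)=\min\{\EE(g):\ g\in R,\ g(0)=1\}.
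\end{equation}
Fix a linear functional $\ell$ with $|\ell(w)|\le\|w'\|$. Given $w(0)=t$, the
variable $\ell(w)$ is $N(bt,\tau)$. Here $b=\ell(g_{[0,L]})$ for the minimizer $g$ in
(\ref{cdef}), and $\tau=\sup\{\ell(g_{[0,L]})^2:g(0)=0,\ \EE(g)\le1\}$. With
$a=Z_s(L)\sqrt{2c/\pi}$, it follows that
\begin{equation}\label{bounds}
0<a\le\sqrt c,\qquad b^2\le c/K,\qquad \tau\le1/K .
\end{equation}
For $f\in C^1[0,\infty)$ put
\[
T^0_{s,L}f=af(c),\qquad T^1_{s,L}f=abf(c),\qquad
T^2_{s,L}f=a\big(\tau f(c)-2b^2f'(c)\big).
\]

We shall also use the subspace $R_0\subset R$ of smooth functions for which
$\varphi$ has compact support. If a compactly supported distribution annihilates
$R_0$, its Fourier transform is entire and vanishes $\mu$-a.e., so the distribution
is zero. Consequently, $R_0$ is dense in $H^1[0,L]$ for every $L$, and
$g\mapsto(g(0),g''(0))$ maps $R_0$ onto $\R^2$.

The following proposition removes the restriction to the cone.

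\begin{prop}\label{key}
For every $f\in C_c^\infty(0,K)$ and $j=0,1,2$,
\begin{equation}\label{ekey}
\int_0^\infty T^j_{0,L}f\,\frac{\mathrm{d}L}{L^2}
=\int_0^\infty\tilde T^j_{0,L}f\,\frac{\mathrm{d}L}{L^2}.
\end{equation}
\end{prop}
\emph{Proof: Step 1. Two estimates for small $L$.} Choose $g_1,g_2\in R_0$ for
which $(g(0),g''(0))$ equals $(1,0)$ and $(0,1)$, respectively. For smooth $g$ we
have $D(g_{[0,L]})=g''(0)L^2/4+o(L^2)$. So there are numbers $\theta_L\to0$ such
that $g=g_1-\theta_Lg_2$ satisfies $g(0)=1$ and $D(g_{[0,L]})=0$. Using this $g$ in
(\ref{cdef}), and $\kappa(L)^2=O(L)$, we obtain
\begin{equation}\label{csmall}
\sup_{s\ge0}c_s(L)=O(L),\qquad L\to0 .
\end{equation}

Next we show that, for every $\eps>0$,
\begin{equation}\label{finite}
\int D(w)^2\,e^{-\eps\|w\|_\HH^2}\,M(\mathrm{d}w)<\infty .
\end{equation}
The integrand is bounded, so only small $L$ matter. Let
$q(w)=(w(1)+w(0))^2+(w(1)-w(0))^2\le6\|w\|_\HH^2$. Weighting a centered Gaussian law
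by $e^{-\eps q/6}$ decreases its covariance, and therefore
\[
\esp\big[D(w_L)^2e^{-\eps q(w_L)/6}\big]\le\esp D(w_L)^2\ \esp\,e^{-\eps q(w_L)/6}.
\]
The first factor is $16\kappa(L)^{-2}\int\sin^4(L\omega/4)\mu(\mathrm{d}\omega)$. The
variables $w_L(1)\pm w_L(0)$ are independent, with variances
$2(r(0)\pm r(L))/\kappa(L)^2$, so the second factor is $O(\kappa(L)^2/L)$. Now
(\ref{finite}) follows from
\[
\int_0^\infty\!\!\int\sin^4(L\omega/4)\,\mu(\mathrm{d}\omega)\frac{\mathrm{d}L}{L^3}
=C\lambda_2<\infty .
\]
Both estimates hold for $\tX$ as well.

\emph{Step 2. Analytic continuation.} Let
\[
P_0(w)=|w(0)|,\qquad P_1(w)=\operatorname{sgn}(w(0))\,\ell(w),\qquad
P_2(w)=|w(0)|\,\ell(w)^2,
\]
and $e_z(x)=1/(x-z)$. For $\re y>0$ we have
$\int_\R|t|e^{-yt^2/2}\dd t=2/y$ and $\int_\R|t|^3e^{-yt^2/2}\dd t=4/y^2$.
Conditioning on $w(0)$ under $\Gamma_{s,L}$ therefore gives, for $\re z<0$,
\[
\esp\big[P_j(w_L)\,e^{zw_L(0)^2/2-Q_s(w_L)/2}\big]=T^j_{s,L}e_z .
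\]
Fix $j$ and $s>0$, and write
$U_L=T^j_{0,L}-T^j_{s,L}-\tilde T^j_{0,L}+\tilde T^j_{s,L}$. For $\re z<0$ define
\begin{equation}\label{Adef}
\mathcal A(z)=\int P_j\,e^{zw(0)^2/2}\big(e^{-Q_0/2}-e^{-Q_s/2}\big)\dd(M-\tilde M)
=\int_0^\infty U_Le_z\,\frac{\mathrm{d}L}{L^2}.
\end{equation}
Since $0\le e^{-Q_0/2}-e^{-Q_s/2}\le sD^2e^{-Q_0/2}$, the integrals with respect to
$M$ and $\tilde M$ converge absolutely, by (\ref{finite}). By (\ref{cone}), their
parts over $\CC$ cancel. For $w\notin\CC$, $0<4\eps<K$ and $\re z\le K-4\eps$,
(\ref{cone}) also gives
\[
\big|e^{zw(0)^2/2-Q_0(w)/2}\big|\le e^{-2\eps\|w'\|^2}\le e^{-\eps\|w\|_\HH^2}.
\]
The $P_j$ have polynomial growth. Using (\ref{finite}) again, we conclude that
$\mathcal A$ extends holomorphically to the half-plane $\re z<K$.

\emph{Step 3. Stieltjes inversion.} Suppose that a function $\phi$ satisfies
\begin{equation}\label{dom}
|\phi(x)|\le\frac{Cx}{(1+x)^2},\qquad|\phi'(x)|\le\frac{C}{(1+x)^2},\qquad x\ge0 .
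\end{equation}
Then $|T^j_{s,L}\phi|\le C'\min(1,c^{3/2})$ by (\ref{bounds}), and likewise for the
other three terms of $U_L$. By (\ref{csmall}), $|U_L\phi|\le C''\min(1,L^{3/2})$,
which is integrable with respect to $\mathrm{d}L/L^2$. The functions
\[
\phi_z(x)=\frac{x}{(1+x)(x-z)}=\frac{z\,e_z(x)+e_{-1}(x)}{z+1}
\]
satisfy (\ref{dom}) locally uniformly in $z\in\mathbb C\setminus[0,\infty)$. Hence
$\mathcal B(z)=\int_0^\infty U_L\phi_z\dd L/L^2$ is holomorphic on that domain. For
$\re z<0$ it equals $(z\mathcal A(z)+\mathcal A(-1))/(z+1)$, where the singularity
at $-1$ is removable. By Step 2, $\mathcal B$ extends holomorphically across
$(0,K)$.

Put $f^*(y)=(1+y)f(y)/y$. It follows that, as $\eps\to0$,
\[
\int_0^\infty U_Lf_\eps\,\frac{\mathrm{d}L}{L^2}
=\frac1{2\pi i}\int f^*(y)\big(\mathcal B(y+i\eps)-\mathcal B(y-i\eps)\big)\dd y
\longrightarrow0,
\]
where
\[
f_\eps(x)=\frac{x}{1+x}\int\frac{\eps\,f^*(y)}{\pi((x-y)^2+\eps^2)}\dd y .
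\]
These functions satisfy (\ref{dom}) uniformly in $\eps\le1$, and $f_\eps\to f$,
$f_\eps'\to f'$ pointwise. By dominated convergence,
$\int_0^\infty U_Lf\dd L/L^2=0$.

\emph{Step 4. Removal of the auxiliary term.} By (\ref{csmall}), $T^j_{s,L}f$
vanishes for $L$ below a positive number that does not depend on $s$. Since $f$ is
supported in $(0,K)$, we also have $|T^j_{s,L}f|\le CZ_s(L)\le C$. As $D(w_L)$ has
positive variance, $Z_s(L)\to0$ when $s\to\infty$. Thus
$\int T^j_{s,L}f\dd L/L^2\to0$. The same holds for $\tX$, and (\ref{ekey}) follows.
\fin

We can now prove the main result. The quantity $c_0(L)$ will be used to
parametrize the lengths $L$, much as the mass of a string is used in Krein's inverse
spectral theory \citep{dm}, although no result of that theory is needed.

\begin{theorem}\label{main}
Two Gaussian seas have the same distribution of crest shapes if and only if their
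spectra are similar.
\end{theorem}
\emph{Proof:} Sufficiency was noted in Section \ref{sec2}. Suppose that
$\Pi=\tilde\Pi$ and, as above, that $\rho=\tilde\rho$. By (\ref{cdef}),
\[
c_0(L)=\min\Big\{\kappa(L)^2\|g\|_R^2+KL\int_0^Lg'(t)^2\dd t:\ g\in R,\ g(0)=1\Big\}.
\]
For each admissible $g$ the expression in braces is strictly increasing in $L$, and
the minimum is attained. Hence $c_0$ is strictly increasing, and so is
$\tilde c_0$.

Take $s=0$. Let $\nu$ be the restriction to $(0,K)$ of the image of
$a\dd L/L^2$ under $c_0$. It is locally finite, by (\ref{bounds}) and
(\ref{csmall}). Since $c_0$ is injective, $b$ and $\tau$ may be regarded as
functions of $x=c_0(L)$, and similarly for $\tX$. The case $j=0$ of (\ref{ekey})
gives $\nu=\tilde\nu$. The case $j=1$ then gives $b=\tilde b$, and the case $j=2$
gives $\tau=\tilde\tau$, both $\nu$-almost everywhere.

Apply this to $\ell(w)=\int_0^1w'\psi$, with $\psi$ in a countable dense subset of
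the unit ball of $L^2[0,1]$. The laws of the pairs $(w(0),\ell(w))$ determine a
Gaussian measure on $\HH$. Since $a>0$, we conclude that for Lebesgue-almost every
$L$ with $c_0(L)<K$ there is an $\tilde L$ such that
$\Gamma_{0,L}=\tilde\Gamma_{0,\tilde L}$. Multiplying by $e^{Q_0/2}$ and
normalizing, we find that
\begin{equation}\label{match}
w_L\ \text{ and }\ \tilde w_{\tilde L}\ \text{ have the same law.}
\end{equation}

Given $L$, the density of $R_0$ in $H^1[0,L]$ provides $g\in R$ with $g(0)=1$ and
$L\int_0^Lg'(t)^2\dd t\le1/2$. Then $c_0(L)\le\kappa(L)^2\|g\|_R^2+K/2<K$ for all
large $K$. Letting $K$ run through the integers, we see that almost every $L>0$ has
an $\tilde L$ satisfying (\ref{match}). For such a pair,
\[
r(Lu)/r(0)=\tilde r(\tilde Lu)/\tilde r(0),\qquad0\le u\le1 .
\]
Second derivatives at $u=0$ give $L\rho=\tilde L\tilde\rho$, that is, $\tilde L=L$.
Thus $r/r(0)=\tilde r/\tilde r(0)$ on $[0,L]$ for arbitrarily large $L$, and the
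proof is complete. \fin

\section{Applications to the analysis of wave records}\label{sec4}

\subsection{Comparison and estimation of spectra}

Theorem \ref{main} confirms the interpretation proposed by \citet{boq}. Under the
Gaussian model, the null hypothesis that their normalized waves have equal
distributions is exactly the hypothesis that the spectra are similar. We now give a
quadratic form that detects every departure from it. The dependence between
successive waves is taken into account.

Let $(g_j)$ be a dense sequence in $L^2[0,1]$, let $f_j(w)=\exp(i\int_0^1g_jw)$, and
put
\[
d(P,P')^2=\sum_{j\ge1}2^{-j}\,|P(f_j)-P'(f_j)|^2 .
\]
This is a maximum mean discrepancy in the sense of \citet{gretton}. It is a metric,
because characteristic functionals determine probability measures on $L^2$ and
Borel subsets of $\HH$ are Borel in $L^2$. Let $\Pi_n$ be the empirical distribution
of the shapes of the first $n$ crests that start after time zero.

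Every spectrum is similar to a unique \emph{normalized} one, with
$\lambda_0=\lambda_2=1$. Write $\Pi^\mu$ for the distribution of shapes of $\mu$. Let
$\KK$ be a weakly compact set of normalized spectra of Gaussian seas. An example is
the set of those whose densities are bounded by a fixed function $s_0$ with
$\int(1+\omega^2)s_0(\omega)\dd\omega<\infty$.

\begin{prop}\label{stat}
(i) There are numbers $\eps_n\to0$, depending only on $\KK$, with the following
property. As $m,n\to\infty$, the probability that
$d(\Pi_m,\tilde\Pi_n)>\eps_m+\eps_n$ tends to $0$, uniformly over pairs of seas with
a common normalized spectrum in $\KK$, and tends to $1$ for every pair of Gaussian
seas whose spectra are not similar.

\noindent(ii) If the normalized spectrum $\mu$ of $X$ belongs to $\KK$, then
$\mu'\mapsto d(\Pi_n,\Pi^{\mu'})$ attains its minimum on $\KK$, and almost surely any
sequence of minimizers $\hat\mu_n$ converges weakly to $\mu$.
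\end{prop}
\emph{Proof:} Let $\mu_k\to\mu$ in $\KK$. The corresponding processes satisfy
$\esp(X_k(t+h)-X_k(t))^2\le h^2$, so they are tight, and they can be realized so
that $X_k\to X$ locally uniformly, almost surely. Let $N_k$ and $N$ count their
zeros in a fixed bounded interval. The zeros of $X$ are changes of sign, so
$\liminf N_k\ge N$. By Rice's formula $\esp N_k=\esp N$, whence
$\esp|N_k-N|=2\esp(N-N_k)^+\to0$. With probability tending to one, therefore, $X_k$
has exactly one zero near each zero of $X$ in the interval, and no others. If $f$ is
$1$ or one of the $f_j$, it follows that the sums $\Sigma_A(f)$ of (\ref{palm})
converge in probability. They converge in $L^1$ too, being dominated by the numbers
of zeros.

Thus $\mu\mapsto\Pi^\mu$ is continuous for $d$, and
$u_A(\mu)=\esp|\Sigma_A(f)-\rho A\,\Pi^\mu(f)|$ is continuous on $\KK$. Moreover,
$u_A$ is subadditive in $A$, is at most $2\rho A$, and satisfies $u_A/A\to0$
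pointwise. By Dini's theorem along $A=2^k$, and subadditivity for other $A$, this
convergence is uniform on $\KK$. Since
\[
|n\Pi_n(f)-\Sigma_{n/\rho}(f)|\le|n-\Sigma_{n/\rho}(1)|,
\]
we obtain $\delta_n=\sup_{\mu\in\KK}\esp\,d(\Pi_n,\Pi^\mu)\to0$.

The first assertion of (i) follows from Markov's inequality, with
$\eps_n=\delta_n^{1/2}$. For the second, $d(\Pi_m,\tilde\Pi_n)\to d(\Pi,\tilde\Pi)$
a.s., and the limit is positive by Theorem \ref{main}. In (ii), minimizers exist by
compactness, and $d(\Pi^{\hat\mu_n},\Pi^\mu)\le2d(\Pi_n,\Pi^\mu)\to0$ a.s. By Theorem
\ref{main}, $\mu\mapsto\Pi^\mu$ is a continuous injection on a compact set, so its
inverse is continuous. \fin

\subsection{The duration of a registered crest}

Registration is usually thought to discard the duration of a wave. If heights are
kept and the spectrum is given, this is not so.

\begin{prop}
For every Gaussian sea there is a Borel function $\mathcal T$ on $\HH$ such that,
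almost surely, $\mathcal T(X_J)=|J|$ for every crest interval $J$.
\end{prop}
\emph{Proof:} Apply Proposition \ref{gauge} with $\tX=X$. By Fubini's theorem, almost
surely $p(X_{[t_1,t_2]})=\kappa(t_2-t_1)$ for almost all $t_1<t_2$. Let $\kappa^{-1}$
be the generalized inverse of the strictly increasing function $\kappa$. Then
\[
\mathcal T(w)=2\iint_{0<u<v<1}\frac{\kappa^{-1}\big(p(w_{[u,v]})\big)}{v-u}\dd u\dd v
\]
has the required property. \fin

\subsection{Nonlinear seas and the asymmetry of waves}

A standard model for the difference between real crests and troughs is $Y=G(X)$,
where $X$ is a Gaussian sea of unit variance \citep{rjl}. We assume that
$G:\R\to\R$ is $C^\infty$, with $G'>0$ and $G(0)=0$, so that the reference level is
the median. Then $Y$ has the same crest intervals as $X$, and its distribution of
shapes $\Pi_Y$ is defined by (\ref{palm}) with $Y_J/\max Y_J$ in place of $S_J$.

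A difference between two samples of shapes can now have two causes, the spectrum and
the transformation. The next theorem shows that they cannot be confused. Its
hypothesis holds for all spectra with power tails, including the Pierson--Moskowitz,
JONSWAP and Torsethaugen families.

\begin{theorem}\label{nonlin}
Let $Y=G(X)$ and $\tilde Y=\tilde G(\tX)$ be as above, and suppose that $X$ has an
infinite spectral moment. Then $\Pi_Y=\Pi_{\tilde Y}$ if and only if the spectra of
$X$ and $\tX$ are similar and $G/G'(0)=\tilde G/\tilde G'(0)$ on $[0,\infty)$.
\end{theorem}
\emph{Proof:} Sufficiency is clear. For necessity, assume $G'(0)=\tilde G'(0)=1$, and
construct $k$ and $p$ from $X$ as in Case 1 of Proposition \ref{gauge}. The equality
$\Pi=\tilde\Pi$ was used there only in the last sentence. We claim that, if
$x\in\HH$ and $x'\in L^4$,
\begin{equation}\label{chain}
\big(\min G'(x)\big)\,p(x)\le p(G(x))\le\big(\max G'(x)\big)\,p(x).
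\end{equation}
If $x\notin H^k$, then $G(x)\notin H^k$ and all terms are infinite. Otherwise
$G(x)^{(k)}-G'(x)x^{(k)}\in H^1$. The increment of $G(x)^{(k)}$ over a step $\delta$
is therefore
\[
G'(x(u+\delta))\big(x^{(k)}(u+\delta)-x^{(k)}(u)\big)
+x^{(k)}(u)\big(G'(x(u+\delta))-G'(x(u))\big),
\]
up to $O(\delta)$ in $L^2$. The second term is also $O(\delta)$ in $L^2$: for $k=1$
this follows from H\"older's inequality, and for $k\ge2$ from the fact that $x$ is
Lipschitz. So (\ref{chain}) holds for $\Omega_h$ with an error $O(h)$, and the claim
follows because $jm_j\to\infty$.

The derivative of a Gaussian sea is locally in $L^4$. By (\ref{sandwich}) and
(\ref{chain}), every crest of $Y$ has $0<p<\infty$. The same is then true for
$\tilde Y$, and hence for $\tX$. Thus $\tilde\kappa$ is positive and finite.

Let $J$ be a crest interval, $x=X_J$ and $w=Y_J/\max Y_J$. By (\ref{sandwich}), for
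$0\le u<1$ and all but countably many small $\delta$, we have
$p(x_{[u,u+\delta]})=p(x_{[0,\delta]})=\kappa(\delta|J|)$. Hence (\ref{chain}) gives
\begin{equation}\label{read}
W(u):=\lim_{n\to\infty}n\int_0^{1/n}\frac{p(w_{[u,u+\delta]})}{p(w_{[0,\delta]})}\dd\delta
=G'(x(u)).
\end{equation}
The function $u\mapsto\int_0^uw'/W$ is thus a positive multiple of $x$. So $S_J$ is
obtained from $w$ by a Borel map, and the same map serves for $\tilde Y$. It follows
that $\Pi=\tilde\Pi$, and the spectra are similar by Theorem \ref{main}.

Both variances are one, so the crest height $H=\max X_J$ has the same Palm
distribution for $X$ and $\tX$. Its support is $[0,\infty)$. Indeed, the density of
$R_0$ implies that $X_{[0,1]}$ has full support in $\HH$, so with positive
probability it is negative at both ends and has its maximum in any given open subset
of $(0,\infty)$.

By (\ref{read}), $W=G'(HS_J)$. The shape $w$ therefore determines the function
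$y\mapsto G'(Hy)$ on $[0,1]$. In particular, it determines its final value $G'(H)$
and its total variation $V(H)$, where $V(h)=\int_0^h|G''|$. Consequently,
\[
\big(V(H),G'(H)\big)\quad\text{and}\quad\big(\tilde V(H),\tilde G'(H)\big)
\]
have the same law. Two nondecreasing functions of $H$ with the same law agree almost
surely, so $V(H)=\tilde V(H)$. Also $G'=\chi\circ V$ on $[0,\infty)$ for a Lipschitz
function $\chi$, and the equality in law forces
$\tilde G'(H)=\chi(\tilde V(H))=G'(H)$ almost surely. By continuity,
$G'=\tilde G'$ on $[0,\infty)$. \fin

The inverted troughs of $Y$ are the crests of $\check G(-X)$, where
$\check G(x)=-G(-x)$. Applying Theorem \ref{nonlin} to them as well, we obtain three
consequences under the same hypothesis. The distributions of crest and trough shapes
together determine the law of $Y$, up to the units of time and height. These two
distributions coincide if and only if $G$ is odd. They are those of some Gaussian sea
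if and only if $G$ is linear.

Finally, we note that these results concern continuously observed curves and their
full distribution. They give no rate of convergence, and they do not assert that the
mean shape, or a fixed finite set of projections, determines the spectrum.

\end{document}
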